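\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\SA}{\mathrm{SA}}
\newcommand{\SAN}{\mathrm{SAN}}
\newcommand{\Sink}{\mathrm{Sinkhorn}}
\newcommand{\diag}{\operatorname{diag}}

\title{The exact worst-case rank decay of Sinkhorn attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep stacks of self-attention layers tend to make all tokens equal. For doubly stochastic Sinkhorn attention on $n$ tokens, Lapenna, Fioresi and Gharesifard obtained a doubly exponential bound on this rank collapse by linearizing around zero logits. We remove the small-logit hypothesis and determine the worst case exactly. We prove that, when the centered logits have spectral norm $a$, the second singular value of the attention matrix is at most $(e^a-1)/(e^a-1+n)$, and we characterize equality. The resulting bound for multi-head networks is attained at every depth when the heads have dimension at least $n-1$. The optimal replacement for the factor $1/\sqrt n$ in the earlier theorem is of order $1/n$ for bounded logits, and is asymptotic to $1/\log n$ for arbitrary logits. These orders are optimal in every dimension. We also find the exact size of the input residual below which collapse is guaranteed.
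\end{abstract}

\section{Introduction}

A Transformer \citep{vaswani} updates each token by averaging over the sequence with input-dependent weights. Repeated averaging can erase the differences between tokens. \citet{dong} quantified this \emph{rank collapse} for softmax attention: without skip connections and feed-forward layers, the distance to a matrix with equal rows obeys a cubic recursion, and so decays doubly exponentially once it is small. Later work examined the consequences for gradients \citep{noci} and the role of masks and layer normalization \citep{wu}. A local expansion of softmax layers near collapse appears in \citet{konda}.

The size of the logits relative to the sequence length $n$ also matters. Using the simplex token configuration of \citet{cowsik}, \citet{chen} located a transition for softmax attention at logits of order $\log n$. Their analysis takes the weight matrices to be the identity and imposes simplex or near-simplex conditions on the tokens.

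\citet{sander} proposed to normalize both the rows and the columns of the attention matrix, using the algorithm of \citet{sinkhorn}. Rank collapse for this model was studied by \citet{lapenna}, the work closest to ours. Their Theorem~2 states that, for $L$ layers and $H$ heads with weight norms controlled by $\beta$,
\begin{equation}\label{eq:old}
\|\res(\SAN(X))\|_2\le
\left(\frac{\lambda\,\beta H}{\sqrt{n\,d_{qk}}}\right)^{\frac{3^L-1}{2}}\|\res(X)\|_2^{3^L},
\qquad 0<\lambda\le1,
\end{equation}
provided that every logit matrix satisfies $\|A\|_2\ll1$ (see Section~\ref{sec:prelim} for the notation). The argument replaces the Sinkhorn operator by its first-order expansion, and the authors leave the tightness of the bound open.

Going beyond small logits requires a global estimate on the second singular value of a Sinkhorn matrix. The classical tool is the contraction theorem of \citet{birkhoff} and \citet{hopf}. In terms of $a=\|A\|_2$ it gives $\tanh(a/2)$, which does not improve as $n$ grows. Recent work on Sinkhorn layers treats other quantities: \citet{pethick} bounds the Lipschitz constant of a normalized attention block, and \citet{forde} controls gradient mixing through Dobrushin coefficients. We know of no earlier improvement of \eqref{eq:old}.

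This paper gives the optimal estimate and follows it through the network. Our contributions are:
\begin{enumerate}[leftmargin=*]
\item We prove a sharp bound on the second singular value of Sinkhorn attention, for all $n$ and all logits (Theorem~\ref{thm:single}). It yields the exact worst-case residual at every depth (Theorem~\ref{thm:multi}).
\item We find the best coefficient in \eqref{eq:old} for every cap on the logits, and also with no cap (Theorem~\ref{thm:cubic}). In the regime of \eqref{eq:old} it is smaller by a factor of order $\sqrt n$. This gain persists under a bound on individual queries and keys, which allows $\|A\|_2$ to be of order $n$ (Theorem~\ref{thm:tokens}).
\item We determine the exact threshold for guaranteed collapse (Theorem~\ref{thm:threshold}).
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

We use the model of \citet{lapenna}. The input $X\in\R^{n\times d}$ has $n\ge2$ tokens as its rows. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, $\circ$ for the entrywise product, and $\one$ for the all-ones vector. Set
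\[
J:=\tfrac1n\one\one^\top,\qquad U:=I-J,\qquad Q(Y):=UYU,\qquad \res(X):=UX.
\]
Thus the \emph{residual} $\res(X)$ is obtained by subtracting the mean token from every row.

By the theorem of \citet{sinkhorn}, for each $Y\in\R^{n\times n}$ there is exactly one doubly stochastic matrix of the form
\[
\Sink(Y)_{ij}=\exp(Y_{ij}+u_i+v_j),\qquad u,v\in\R^n.
\]
Uniqueness shows that adding a matrix $x\one^\top+\one y^\top$ to $Y$ has no effect. In particular, $\Sink(Y)=\Sink(Q(Y))$.

A \emph{head} with weights $W_Q,W_K\in\R^{d\times d_{qk}}$ and $W_V\in\R^{d\times d_v}$ computes
\[
\SA_h(X)=PXW_V+\one b_V^\top,\qquad
P=\Sink\!\left(\frac{(XW_Q+\one b_Q^\top)(XW_K+\one b_K^\top)^\top}{\sqrt{d_{qk}}}\right).
\]
Applying $Q$ to the logits gives the reduction observed by \citet{lapenna}:
\begin{equation}\label{eq:logits}
P=\Sink(A),\qquad A:=\frac{\res(X)\,W_{QK}\,\res(X)^\top}{\sqrt{d_{qk}}},\qquad W_{QK}:=W_QW_K^\top .
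\end{equation}
We call $A$ the matrix of \emph{centered logits}. The constant $\lambda$ in \eqref{eq:old} comes from the inequality $\|Q(A)\|_F\le\lambda\|A\|_F$. Since $Q(A)=A$, it equals $1$ whenever $A\ne0$, and we use this value in comparisons.

A \emph{self-attention network} with $H$ heads and $L$ layers is given by
\[
X^0=X,\qquad X^\ell=\sum_{h=1}^H P_h^\ell X^{\ell-1}W_h^\ell+\one (b^\ell)^\top,\qquad \SAN(X)=X^L.
\]
Here $W_h^\ell=W_{V,h}^\ell(W_{O,h}^\ell)^\top\in\R^{d\times d}$ combines the value and output weights, and $P_h^\ell=\Sink(A_h^\ell)$ is computed from $X^{\ell-1}$ by \eqref{eq:logits}. A doubly stochastic $P$ satisfies $UP=P-J=(P-J)U$. Hence $R^\ell:=\res(X^\ell)$ obeys the exact recursion
\begin{equation}\label{eq:rec}
R^\ell=\sum_{h=1}^H(P_h^\ell-J)\,R^{\ell-1}W_h^\ell .
\end{equation}

We call the heads \emph{wide} if $\min\{d,d_{qk},d_v\}\ge n-1$. This condition is used only to attain our bounds; the bounds themselves hold in all dimensions. Two increasing functions on $[0,\infty)$ appear throughout:
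\[
\Phi_n(a):=\frac{e^a-1}{e^a-1+n},\qquad\qquad \varphi(t):=\frac{e^t-1}{t},\quad\varphi(0):=1 .
\]
We will answer two questions:
\begin{enumerate}[leftmargin=*]
\item Given the norms of the weights and of $\res(X)$, how large can $\|\res(\SAN(X))\|_2$ be?
\item For which values of these norms must the residual tend to zero with depth?
\end{enumerate}

\section{Main theoretical results}\label{sec:main}

We begin with one head and then pass to networks. Section~\ref{sec:sketch} explains the argument, and the appendices contain the complete proofs.

\begin{theorem}[Single-head, single-layer]\label{thm:single}
Let $Y\in\R^{n\times n}$ be arbitrary, $A=Q(Y)$ and $a=\|A\|_2$. Then
\[
\boxed{\ \|\Sink(Y)-J\|_2\le\Phi_n(a)=\frac{e^a-1}{e^a-1+n}\ }
\]
For $a>0$, equality holds if and only if $A=a(\Pi-J)$ for a permutation matrix $\Pi$. Consequently, a head with centered logits $A$ satisfies
\[
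\|\res(\SA_h(X))\|_2\le\Phi_n(\|A\|_2)\,\|W_V\|_2\,\|\res(X)\|_2 .
\]
\end{theorem}

The Birkhoff--Hopf value $\tanh(a/2)$ equals $\Phi_2(a)$, so Theorem~\ref{thm:single} improves on it for every $n\ge3$ and $a>0$. In the worst case nothing is lost by iterating the theorem.

\begin{theorem}[Multi-head, multi-layer]\label{thm:multi}
Suppose that $\|W_{QK,h}^\ell\|_2\le\kappa_h^\ell\sqrt{d_{qk}}$ and $\|W_h^\ell\|_2\le w_h^\ell$ for all $h,\ell$, and let $r_0=\|\res(X)\|_2$. Then
\[
\boxed{\ \|\res(\SAN(X))\|_2\le r_L,\qquad
r_\ell:=r_{\ell-1}\sum_{h=1}^H w_h^\ell\,\Phi_n\!\left(\kappa_h^\ell r_{\ell-1}^2\right)\ }
\]
If the heads are wide, then for all nonnegative $r_0,\kappa_h^\ell,w_h^\ell$ there are an input and a network satisfying these hypotheses with $\|\res(X^\ell)\|_2=r_\ell$ for every $\ell$.
\end{theorem}

For a direct comparison with \eqref{eq:old}, we next constrain only the products of the weight norms. For $0<\tau\le\infty$, let
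\[
C_n(\tau):=\sup\left\{\Phi_n(a)/a:\ a\in\R,\ 0<a\le\tau\right\}.
\]

\begin{theorem}[Optimal cubic bound]\label{thm:cubic}
Suppose that $\|W_{QK,h}^\ell\|_2\|W_h^\ell\|_2\le\beta$ and $\|A_h^\ell\|_2\le\tau$ for all $h,\ell$, where $\tau=\infty$ is allowed. Then
\begin{equation}\label{eq:cubic}
\boxed{\ \|\res(\SAN(X))\|_2\le
\left(\frac{C_n(\tau)\,\beta H}{\sqrt{d_{qk}}}\right)^{\frac{3^L-1}{2}}\|\res(X)\|_2^{3^L}\ }
\end{equation}
Fix any positive values of $L,H,\beta,\tau$ and $\|\res(X)\|_2$. For wide heads, the right-hand side is the supremum of the left-hand side. In arbitrary dimensions, $C_n(\tau)$ cannot be replaced by a positive number smaller than $\frac34C_n(\tau)$. Moreover,
\begin{equation}\label{eq:Cn}
\frac1n\le C_n(\tau)\le\min\left\{\frac{\varphi(\tau)}{n},\ \frac1{\log(n+1)}\right\},
\qquad \lim_{n\to\infty}C_n(\infty)\log n=1,
\end{equation}
and $C_n(\tau)=\Phi_n(\tau)/\tau$ when $\tau\le\log(n-1)$.
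\end{theorem}

When $\|A_h^\ell\|_2\le1$, the bound \eqref{eq:cubic} is at most $\bigl((e-1)/\sqrt n\bigr)^{(3^L-1)/2}$ times the bound \eqref{eq:old}. Since $\varphi(\tau)\le e^\tau$, the theorem also establishes \eqref{eq:old} for all logits with $\|A_h^\ell\|_2\le\frac12\log n$. On the other hand, \eqref{eq:old} becomes false for large $n$ if its hypothesis on the logits is dropped. For example, at $n=128$ we have
\[
C_n(1)\approx0.0132,\qquad 1/\sqrt n\approx0.0884,\qquad C_n(\infty)\ge\Phi_n(6)/6\approx0.126 .
\]

In long sequences, $\|A\|_2$ can grow linearly in $n$ while each token stays bounded. The coefficient is still of order $1/n$ in that case. Let $\rho(M)$ denote the largest Euclidean norm of a row of $M$.

\begin{theorem}[Bounded queries and keys]\label{thm:tokens}
Suppose that, for all $h,\ell$,
\[
\|W_{QK,h}^\ell\|_2\|W_h^\ell\|_2\le\beta,\qquad
\rho(R^{\ell-1}W_{Q,h}^\ell)\,\rho(R^{\ell-1}W_{K,h}^\ell)\le\eta\sqrt{d_{qk}} .
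\]
Then \eqref{eq:cubic} holds with $\varphi(2\eta)/n$ in place of $C_n(\tau)$. Equivalently,
\[
\boxed{\ \frac{\|\res(\SAN(X))\|_2}{\sqrt n}\le
\left(\frac{\varphi(2\eta)\,\beta H}{\sqrt{d_{qk}}}\right)^{\frac{3^L-1}{2}}
\left(\frac{\|\res(X)\|_2}{\sqrt n}\right)^{3^L}\ }
\]
\end{theorem}

Since $\|\res(X)\|_2^2/n$ is the largest eigenvalue of the empirical token covariance, this is a decay estimate for the covariance whose constants do not depend on $n$.

We now turn to the second question.

\begin{theorem}[Collapse threshold]\label{thm:threshold}
Let $\kappa,\omega>0$. Consider networks with $\|W_{QK,h}^\ell\|_2\le\kappa\sqrt{d_{qk}}$ and $\sum_h\|W_h^\ell\|_2\le\omega$ at every layer. Put $r_0=\|\res(X)\|_2$. Let $r_*=\infty$ if $\omega\le1$, and otherwise let
\[
\boxed{\ r_*=\sqrt{\frac1\kappa\log\left(1+\frac n{\omega-1}\right)}\ }
\]
\begin{enumerate}[label=(\roman*),leftmargin=*]
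\item If $r_0<r_*$, there are $C<\infty$ and $q\in(0,1)$, depending only on $n,\kappa,\omega,r_0$, such that $\|\res(X^L)\|_2\le Cq^{3^L}$ for all $L$.
\item If $\omega>1$ and $r_0<r_*$, then $\|\res(X^L)\|_2\le r_*(r_0/r_*)^{p^L}$ with $p=3-2/\omega$. One can take $p=3$ if $n\ge3$ and $\omega\ge2(n-1)/(n-2)$.
\item For wide heads and every $r_0\ge r_*$, some input and network satisfy $\|\res(X^L)\|_2\ge r_0$ for all $L$. In arbitrary dimensions, the same is true if $\omega>1$ and $\kappa r_0^2\ge\kappa r_*^2+\log\frac{\omega}{\omega-1}$.
\end{enumerate}
\end{theorem}

For fixed $\omega>1$, the critical value of $\kappa r_0^2$ is therefore $\log n+O(1)$ in every dimension. This is the scale that \citet{chen} found for softmax on near-simplex inputs. For Sinkhorn attention it is the worst case over all inputs and weights. Networks with skip connections are treated in Theorem~\ref{thm:skip} of Appendix~\ref{app:main}.

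\subsection{Proof Sketch}\label{sec:sketch}

\paragraph{The unnormalized kernel.}
Given $Y$, with $A=Q(Y)$ and $a=\|A\|_2$, set
\begin{equation}\label{eq:BK}
B:=A+aJ,\qquad K_{ij}:=e^{B_{ij}},\qquad P:=\Sink(Y)=\Sink(B),\qquad \sigma:=\|P-J\|_2 .
\end{equation}
The matrix $B$ acts as multiplication by $a$ on $\R\one$ and as $A$ on $\one^\perp$. Thus
\begin{equation}\label{eq:B}
\|B\|_2=a,\qquad B\one=B^\top\one=a\one .
\end{equation}
Expanding the exponential entrywise gives $\|K-\one\one^\top\|_2\le c:=e^a-1$. Hence $\sigma_1(K)\le n+c$ and $\sigma_2(K)\le c$ (Appendix~\ref{app:kernel}).

The difficulty is to pass from $K$ to $P_{ij}=K_{ij}e^{u_i+v_j}$, because the scalings $u,v$ are implicit and can be far from constant. The following inequality does this without estimating them.

\begin{proposition}\label{prop:key}
In the notation \eqref{eq:BK}, we have $\sigma<1$ and
\[
\frac{\sigma}{(1-\sigma)^2}\le\frac{\sigma_1(K)\,\sigma_2(K)}{n^2}.
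\]
\end{proposition}

\paragraph{Eliminating the scalings.}
Let $f,g\perp\one$ be unit left and right singular vectors of $P$ for $\sigma$, and put
\begin{equation}\label{eq:T}
T:=\sum_i\left(\tfrac1n+f_i^2\right)u_i+\sum_j\left(\tfrac1n+g_j^2\right)v_j .
\end{equation}
The product of the two largest singular values is log-convex along the diagonal rescaling from $P$ to $K$. This gives $\sigma\le e^T\sigma_1(K)\sigma_2(K)$. Next, $(1-\sigma)/n$ is the average of the entries of $P$ with weights $(f_i-g_j)^2/(2n)$. The marginals of these weights are half the coefficients in \eqref{eq:T}, and Jensen's inequality gives $e^{T/2}\le(1-\sigma)/n$. The same number $T$ occurs in both estimates, so it can be eliminated (Appendix~\ref{app:key}).

Finally, $x\mapsto x/(1-x)^2$ is strictly increasing on $[0,1)$ and takes the value $c(c+n)/n^2$ at $x=c/(c+n)$. This yields the inequality of Theorem~\ref{thm:single}.

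\section{Extremal examples}\label{sec:examples}

All our optimality statements rest on two families of networks that can be solved exactly. In both, the biases vanish. Let $\Gamma_k\in\R^{d\times d}$ be the projection onto the first $k$ coordinates. If $k\le\min\{d,d_{qk},d_v\}$, then for any real numbers $\kappa_h^\ell\ge0$ and $w_h^\ell$ we can choose weights with
\begin{equation}\label{eq:weights}
W_{QK,h}^\ell=\kappa_h^\ell\sqrt{d_{qk}}\,\Gamma_k,\qquad W_h^\ell=w_h^\ell\,\Gamma_k .
\end{equation}

\subsection{The regular simplex}\label{sec:simplex}

This is the configuration used by \citet{cowsik} and \citet{chen}. Assume wide heads and take $k=n-1$. Let the first $n-1$ columns of $E\in\R^{n\times d}$ be an orthonormal basis of $\one^\perp$, and let the other columns vanish. Then $\|E\|_2=1$, $E\Gamma_k=E$ and $EE^\top=U$.

The entrywise exponential of $aI$ is $(e^a-1)I+\one\one^\top$, which has constant row and column sums. Therefore
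\begin{equation}\label{eq:simplex}
\Sink(aU)=\Sink(aI)=J+\Phi_n(a)\,U .
\end{equation}
If $R^{\ell-1}=rE$, then $A_h^\ell=\kappa_h^\ell r^2U$, and \eqref{eq:rec} gives
\begin{equation}\label{eq:simplexrec}
R^\ell=\Bigl(r\sum_h w_h^\ell\,\Phi_n(\kappa_h^\ell r^2)\Bigr)E .
\end{equation}

\subsection{One outlying token}\label{sec:outlier}

Take $k=1$, which is possible in all dimensions, and let $z=(n-1,-1,\dots,-1)^\top/\sqrt{n(n-1)}$. For $0\le s<1$, the matrix $P=J+szz^\top$ is positive and doubly stochastic, with
\[
nP_{11}=1+(n-1)s,\qquad nP_{1j}=nP_{j1}=1-s,\qquad nP_{ij}=1+\frac s{n-1}\qquad(i,j\ge2).
\]
Up to row and column shifts, its entrywise logarithm is $\theta e_1e_1^\top$, where
\[
e^\theta=\frac{P_{11}P_{22}}{P_{12}P_{21}}=1+\frac{n^2}{n-1}\,\frac{s}{(1-s)^2}.
\]
As $s$ ranges over $[0,1)$, $\theta$ ranges over $[0,\infty)$. Since $Q(e_1e_1^\top)=\frac{n-1}nzz^\top$, we conclude that $\Sink(azz^\top)=J+s_n(a)zz^\top$ for every $a\ge0$, where $s=s_n(a)$ satisfies
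\begin{equation}\label{eq:s}
\frac{s}{(1-s)^2}=\frac{n-1}{n^2}\left(e^{an/(n-1)}-1\right)\ge\frac{e^a-1}{n}=\frac{\Phi_n(a)}{1-\Phi_n(a)} .
\end{equation}
The inequality holds because $\varphi$ is increasing. It rearranges to $\Phi_n(a)\le s/(1-s+s^2)$, and so
\begin{equation}\label{eq:34}
s_n(a)\ge\tfrac34\,\Phi_n(a).
\end{equation}
If $E\in\R^{n\times d}$ now has first column $z$ and all other columns zero, then $R^{\ell-1}=rE$ gives $A_h^\ell=\kappa_h^\ell r^2zz^\top$. Thus \eqref{eq:simplexrec} holds with $s_n$ in place of $\Phi_n$.

\section{Limitations}

\begin{enumerate}[leftmargin=*]
\item \textbf{Model.} As in \eqref{eq:old}, the Sinkhorn algorithm is run to convergence, and there are no feed-forward layers or layer normalization. We do not treat a fixed finite number of Sinkhorn iterations.
\item \textbf{Narrow heads.} Exact attainment is proved for wide heads. In smaller dimensions, we determine the cubic coefficient up to a factor $4/3$, and the critical value of $\kappa r_0^2$ up to an additive $\log\frac\omega{\omega-1}$.
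\item \textbf{Trained networks.} The results describe the worst case. A trained network may collapse faster, and we make no empirical comparison with softmax.
\end{enumerate}

\section{Conclusion}

For given weight norms and input residual, no pure Sinkhorn network collapses more slowly than the one acting on a regular simplex. The worst case is thus governed by a scalar recursion, from which the optimal cubic coefficient and the collapse threshold follow. The main step compares the second singular value of a doubly stochastic matrix with the singular values of its unnormalized kernel. It would be interesting to find an analogous comparison for truncated Sinkhorn iterations, and to identify the extremal logits of a given rank.

\begin{thebibliography}{99}

\bibitem[Bhatia(1997)]{bhatia}
R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem[Birkhoff(1957)]{birkhoff}
G.~Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.}, 85:219--227, 1957.

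\bibitem[Chen et~al.(2025)]{chen}
S.~Chen, Z.~Lin, Y.~Polyanskiy, and P.~Rigollet. Critical attention scaling in long-context transformers. arXiv:2510.05554, 2025.

\bibitem[Cowsik et~al.(2024)]{cowsik}
A.~Cowsik, T.~Nebabu, X.-L.~Qi, and S.~Ganguli. Geometric dynamics of signal propagation predict trainability of transformers. arXiv:2403.02579, 2024.

\bibitem[Dong et~al.(2021)]{dong}
Y.~Dong, J.-B.~Cordonnier, and A.~Loukas. Attention is not all you need: pure attention loses rank doubly exponentially with depth. In \emph{ICML}, 2021.

\bibitem[Forde(2026)]{forde}
D.~Forde. Support topology and gradient mixing in Sinkhorn layers. arXiv:2609.07954, 2026.

\bibitem[Friedland and Karlin(1975)]{fk}
S.~Friedland and S.~Karlin. Some inequalities for the spectral radius of non-negative matrices and applications. \emph{Duke Math. J.}, 42:459--490, 1975.

\bibitem[Hopf(1963)]{hopf}
E.~Hopf. An inequality for positive linear integral operators. \emph{J. Math. Mech.}, 12:683--692, 1963.

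\bibitem[Kingman(1961)]{kingman}
J.~F.~C.~Kingman. A convexity property of positive matrices. \emph{Quart. J. Math.}, 12:283--284, 1961.

\bibitem[Konda(2026)]{konda}
P.~V.~Konda. The identifiability and observability of deep normalized attention. arXiv:2610.09620, 2026.

\bibitem[Lapenna et~al.(2026)]{lapenna}
M.~Lapenna, R.~Fioresi, and B.~Gharesifard. Sinkhorn doubly stochastic attention rank decay analysis. \emph{Transactions on Machine Learning Research}, 2026. arXiv:2604.07925.

\bibitem[Noci et~al.(2022)]{noci}
L.~Noci, S.~Anagnostidis, L.~Biggio, A.~Orvieto, S.~P.~Singh, and A.~Lucchi. Signal propagation in transformers: theoretical perspectives and the role of rank collapse. In \emph{NeurIPS}, 2022.

\bibitem[Pethick(2026)]{pethick}
T.~Pethick. How to build and train your recurrent-depth model: a fixed-point perspective. arXiv:2611.31513, 2026.

\bibitem[Sander et~al.(2022)]{sander}
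M.~E.~Sander, P.~Ablin, M.~Blondel, and G.~Peyr\'e. Sinkformers: transformers with doubly stochastic attention. In \emph{AISTATS}, 2022.

\bibitem[Schur(1911)]{schur}
I.~Schur. Bemerkungen zur Theorie der beschr\"ankten Bilinearformen mit unendlich vielen Ver\"anderlichen. \emph{J. Reine Angew. Math.}, 140:1--28, 1911.

\bibitem[Sinkhorn(1964)]{sinkhorn}
R.~Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Ann. Math. Statist.}, 35:876--879, 1964.

\bibitem[Vaswani et~al.(2017)]{vaswani}
A.~Vaswani et~al. Attention is all you need. In \emph{NeurIPS}, 2017.

\bibitem[Wu et~al.(2024)]{wu}
X.~Wu, A.~Ajorlou, Y.~Wang, S.~Jegelka, and A.~Jadbabaie. On the role of attention masks and LayerNorm in transformers. In \emph{NeurIPS}, 2024.

\end{thebibliography}

\appendix

\section{Singular values of the unnormalized kernel}\label{app:kernel}

For $M\in\R^{n\times n}$, let $\gamma(M)$ be its factorization norm. This is the infimum of $\max_i\|q_i\|_2\max_j\|k_j\|_2$ over all representations $M_{ij}=\langle q_i,k_j\rangle$ by Euclidean vectors. Taking the rows of $M$ and the standard basis gives $\gamma(M)\le\|M\|_2$. Every entry of $M$ has modulus at most $\gamma(M)$, so $\|M\|_2\le n\gamma(M)$.

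We need the classical inequality of \citet{schur}:
\begin{equation}\label{eq:schur}
\|M\circ Z\|_2\le\gamma(M)\,\|Z\|_2 .
\end{equation}
To verify it, write $M_{ij}=\sum_mq_{im}k_{jm}$. For unit vectors $x,y$, the Cauchy--Schwarz inequality gives
\[
x^\top(M\circ Z)y=\sum_m\sum_{i,j}(x_iq_{im})Z_{ij}(y_jk_{jm})
\le\|Z\|_2\Bigl(\sum_ix_i^2\|q_i\|_2^2\Bigr)^{1/2}\Bigl(\sum_jy_j^2\|k_j\|_2^2\Bigr)^{1/2},
\]
and \eqref{eq:schur} follows.

\begin{lemma}\label{lem:kernel}
In the notation \eqref{eq:BK}, let $t=\min\{a,\gamma(A)+a/n\}$ and $c=a\varphi(t)$. Then
\[
c\le e^a-1,\qquad \sigma_1(K)\le n+c,\qquad \sigma_2(K)\le c .
\]
\end{lemma}

\begin{proof}
The first claim follows from $t\le a$. For $\varepsilon>0$, choose a factorization of $A$, rescaled so that all squared norms $\|q_i\|_2^2$ and $\|k_j\|_2^2$ are at most $\gamma(A)+\varepsilon$. Appending the coordinate $\sqrt{a/n}$ to every vector gives a factorization of $B$. Thus $\gamma(B)\le\gamma(A)+a/n$. Also $\gamma(B)\le\|B\|_2=a$, so $\gamma(B)\le t$.

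By \eqref{eq:schur} and induction, $\|B^{\circ k}\|_2\le at^{k-1}$ for $k\ge1$. Hence
\[
\|K-\one\one^\top\|_2\le\sum_{k\ge1}\frac{at^{k-1}}{k!}=c .
\]
The matrix $\one\one^\top$ has norm $n$ and rank one, which gives the other two claims.
\end{proof}

\section{From the kernel to the Sinkhorn matrix}\label{app:key}

We prove Proposition~\ref{prop:key}. It is trivial for $\sigma=0$, so assume $\sigma>0$. Since $P$ is doubly stochastic, it has norm one, fixes $\one$, and preserves $\one^\perp$. Therefore $\sigma_1(P)=1$ and $\sigma_2(P)=\sigma$, and there are unit vectors $f,g\perp\one$ with
\[
Pg=\sigma f,\qquad P^\top f=\sigma g .
\]
Write $P_{ij}=\exp(B_{ij}+u_i+v_j)$, and define $T$ by \eqref{eq:T}.

The first lemma adapts a classical idea to a product of two singular values. Its models are the log-convexity of the Perron root \citep{kingman} and the lower bound of \citet{fk} for the spectral radius after diagonal scaling.

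\begin{lemma}\label{lem:convex}
We have $\sigma\le e^T\sigma_1(K)\sigma_2(K)$.
\end{lemma}

\begin{proof}
Put $N(M)=\sigma_1(M)\sigma_2(M)$. Let $\wedge^2M$ be the matrix of $2\times2$ minors of $M$. We use the standard facts that $\wedge^2$ is multiplicative, commutes with transposition, and satisfies $\|\wedge^2M\|_2=N(M)$ \citep[Chapter~I]{bhatia}.

For $\theta\in\R$, define
\[
P_\theta=e^{-\theta\diag(u)}\,P\,e^{-\theta\diag(v)},\qquad \psi(\theta)=\log N(P_\theta).
\]
Then $P_0=P$ and $P_1=K$. Each $P_\theta$ has rank at least two, so $\psi$ is finite and continuous. For every $\delta\in\R$,
\[
P_{\theta+\delta}P_{\theta-\delta}^\top=e^{-\delta\diag(u)}\,P_\theta P_\theta^\top\,e^{\delta\diag(u)} .
\]
Thus $(\wedge^2P_{\theta+\delta})(\wedge^2P_{\theta-\delta})^\top$ is similar to $(\wedge^2P_\theta)(\wedge^2P_\theta)^\top$, whose spectral radius is $N(P_\theta)^2$. The spectral radius is at most the norm, so
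\[
N(P_\theta)^2\le N(P_{\theta+\delta})\,N(P_{\theta-\delta}).
\]
Hence $\psi$ is midpoint convex, and by continuity it is convex.

Consider the $n\times2$ matrices $F=[\one/\sqrt n,\ f]$ and $G=[\one/\sqrt n,\ g]$, which have orthonormal columns. With $\Sigma=\diag(1,\sigma)$ we have $PG=F\Sigma$ and $F^\top P=\Sigma G^\top$. Let $m(\theta)=\det(F^\top P_\theta G)$. Multiplying by $F^\top$ and $G$ does not increase singular values, so $m(\theta)\le N(P_\theta)$. At $\theta=0$ both sides equal $\sigma$. Moreover,
\[
\frac{d}{d\theta}\Big|_{\theta=0}F^\top P_\theta G=-F^\top\diag(u)F\,\Sigma-\Sigma\,G^\top\diag(v)G .
\]
Jacobi's formula gives
\[
(\log m)'(0)=-\operatorname{tr}\bigl(F^\top\diag(u)F\bigr)-\operatorname{tr}\bigl(G^\top\diag(v)G\bigr)=-T .
\]
For small $\theta>0$, convexity now yields
\[
\psi(1)-\psi(0)\ge\frac{\psi(\theta)-\psi(0)}{\theta}\ge\frac{\log m(\theta)-\log m(0)}{\theta}.
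\]
Letting $\theta\downarrow0$, we obtain $\log N(K)-\log\sigma\ge-T$.
\end{proof}

\begin{lemma}\label{lem:jensen}
We have $e^{T/2}\le(1-\sigma)/n$.
\end{lemma}

\begin{proof}
Let $\pi_{ij}=(f_i-g_j)^2/(2n)$. Since $f$ and $g$ are unit vectors with zero sum,
\[
\sum_j\pi_{ij}=\tfrac12\left(\tfrac1n+f_i^2\right),\qquad
\sum_i\pi_{ij}=\tfrac12\left(\tfrac1n+g_j^2\right),\qquad
\sum_{i,j}\pi_{ij}=1 .
\]
In particular, $\sum_{i,j}\pi_{ij}(u_i+v_j)=T/2$. All row and column sums of $P$ equal $1$, and by \eqref{eq:B} those of $B$ equal $a=\|B\|_2$. Expanding the square therefore gives
\[
\sum_{i,j}\pi_{ij}P_{ij}=\frac{1-f^\top Pg}{n}=\frac{1-\sigma}{n},\qquad
\sum_{i,j}\pi_{ij}B_{ij}=\frac{a-f^\top Bg}{n}\ge0 .
\]
By Jensen's inequality,
\[
\frac{1-\sigma}{n}=\sum_{i,j}\pi_{ij}\,e^{B_{ij}+u_i+v_j}
\ge\exp\Bigl(\sum_{i,j}\pi_{ij}B_{ij}+\frac T2\Bigr)\ge e^{T/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
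Lemma~\ref{lem:jensen} shows that $\sigma<1$ and $e^T\le(1-\sigma)^2/n^2$. Insert this into Lemma~\ref{lem:convex}.
\end{proof}

\section{Proofs of the main theoretical results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $t$ and $c$ be as in Lemma~\ref{lem:kernel}. That lemma and Proposition~\ref{prop:key} give $\sigma/(1-\sigma)^2\le c(c+n)/n^2$. The right-hand side is the value of the strictly increasing function $x/(1-x)^2$ at $x=c/(c+n)$. Therefore
\begin{equation}\label{eq:refined}
\|\Sink(Y)-J\|_2\le\frac{a\varphi(t)}{a\varphi(t)+n}\le\Phi_n(a),
\qquad t=\min\{a,\gamma(A)+a/n\}.
\end{equation}
The bound for a head follows from $\res(\SA_h(X))=(P-J)\,\res(X)\,W_V$.

If $A=a(\Pi-J)=\Pi\,(aU)$, then permuting the rows in \eqref{eq:simplex} shows that equality holds.

Conversely, suppose that $a>0$ and $\sigma=\Phi_n(a)$. Proposition~\ref{prop:key} gives $\sigma_1(K)\sigma_2(K)\ge(n+e^a-1)(e^a-1)$, so Lemma~\ref{lem:kernel} forces $\sigma_1(K)=n+e^a-1$. Choose unit vectors $x,y$ with
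\[
n+\sum_{k\ge1}\frac{a^k}{k!}=x^\top Ky=(\one^\top x)(\one^\top y)+\sum_{k\ge1}\frac{x^\top B^{\circ k}y}{k!}.
\]
Each term on the right is at most the corresponding term on the left, so all corresponding terms are equal. The first equality gives $x=y=\pm\one/\sqrt n$. With $Z=B/a$, the others then read $\sum_{i,j}Z_{ij}^k=n$ for every $k\ge1$. Subtracting the case $k=3$ from the case $k=2$ gives $\sum_{i,j}Z_{ij}^2(1-Z_{ij})=0$. Since $|Z_{ij}|\le\|Z\|_2=1$, every entry of $Z$ is $0$ or $1$. Its row and column sums equal one by \eqref{eq:B}. Thus $Z$ is a permutation matrix, and $A=a(Z-J)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
By \eqref{eq:logits}, $\|A_h^\ell\|_2\le\kappa_h^\ell\|R^{\ell-1}\|_2^2$. Equation \eqref{eq:rec} and Theorem~\ref{thm:single} give
\[
\|R^\ell\|_2\le\|R^{\ell-1}\|_2\sum_hw_h^\ell\,\Phi_n\!\left(\kappa_h^\ell\|R^{\ell-1}\|_2^2\right).
\]
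The right-hand side is nondecreasing in $\|R^{\ell-1}\|_2$, so $\|R^\ell\|_2\le r_\ell$ by induction. For wide heads, take $X=r_0E$ and the weights \eqref{eq:weights} as in Section~\ref{sec:simplex}. Then \eqref{eq:simplexrec} gives $R^\ell=r_\ell E$ for every $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
\emph{Upper bound.} By Theorem~\ref{thm:single} and \eqref{eq:logits},
\[
\|P_h^\ell-J\|_2\le C_n(\tau)\|A_h^\ell\|_2\le\frac{C_n(\tau)}{\sqrt{d_{qk}}}\,\|W_{QK,h}^\ell\|_2\,\|R^{\ell-1}\|_2^2 .
\]
Hence \eqref{eq:rec} gives $\|R^\ell\|_2\le\mu\|R^{\ell-1}\|_2^3$ with $\mu=C_n(\tau)\beta H/\sqrt{d_{qk}}$. Equivalently, $\sqrt\mu\,\|R^\ell\|_2\le(\sqrt\mu\,\|R^{\ell-1}\|_2)^3$. Iterating proves \eqref{eq:cubic}.

\emph{Optimality.} Fix $r_0>0$ and a finite $a\in(0,\tau]$. For wide heads, use the network of Section~\ref{sec:simplex} with $X=r_0E$. Once $R^{\ell-1}=r_{\ell-1}E$ is known, choose
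\[
\kappa_h^\ell=\frac a{r_{\ell-1}^2},\qquad w_h^\ell=\frac{\beta\,r_{\ell-1}^2}{a\sqrt{d_{qk}}}.
\]
Then $\|A_h^\ell\|_2=a$ and $\|W_{QK,h}^\ell\|_2\|W_h^\ell\|_2=\beta$. By \eqref{eq:simplexrec},
\[
r_\ell=\frac{\Phi_n(a)}a\,\frac{\beta H}{\sqrt{d_{qk}}}\,r_{\ell-1}^3 .
\]
So \eqref{eq:cubic} is an equality for this network when $C_n(\tau)$ is replaced by $\Phi_n(a)/a$. Taking the supremum over $a$ proves the claim for wide heads. In arbitrary dimensions, the same choices in Section~\ref{sec:outlier} give equality with $s_n(a)/a$, which is at least $\frac34\Phi_n(a)/a$ by \eqref{eq:34}.

\emph{Size of the coefficient.} We have $\Phi_n(a)/a\to1/n$ as $a\downarrow0$, and $\Phi_n(a)/a\le\varphi(a)/n$. This gives $1/n\le C_n(\tau)\le\varphi(\tau)/n$. If $a\le\log(n+1)$, then $\varphi(a)/n\le1/\log(n+1)$. If $a>\log(n+1)$, then $\Phi_n(a)/a<1/a<1/\log(n+1)$. This proves the inequalities in \eqref{eq:Cn}. The choice $a=\log(1+n\log n)$ gives
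\[
C_n(\infty)\ge\frac{\log n}{(1+\log n)\log(1+n\log n)}=\frac{1-o(1)}{\log n},
\]
and the limit follows. Finally,
\begin{equation}\label{eq:second}
\Phi_n''(a)=\frac{ne^a(n-1-e^a)}{(e^a+n-1)^3}.
\end{equation}
Thus $\Phi_n$ is convex on $[0,\log(n-1)]$. Since $\Phi_n(0)=0$, the ratio $\Phi_n(a)/a$ is nondecreasing there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tokens}]
The entries of $\sqrt{d_{qk}}\,A_h^\ell$ are the inner products of the rows of $R^{\ell-1}W_{Q,h}^\ell$ with the rows of $R^{\ell-1}W_{K,h}^\ell$. Hence $\gamma(A_h^\ell)\le\eta$, and so $\|A_h^\ell\|_2/n\le\eta$. The parameter $t$ in \eqref{eq:refined} is then at most $2\eta$, which gives
\[
\|P_h^\ell-J\|_2\le\frac{\varphi(2\eta)}{n}\,\|A_h^\ell\|_2 .
\]
The proof of the upper bound in Theorem~\ref{thm:cubic} now applies with $\varphi(2\eta)/n$ in place of $C_n(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
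Let $\Psi(r)=\omega r\,\Phi_n(\kappa r^2)$ and $r_\ell=\Psi(r_{\ell-1})$. As in the proof of Theorem~\ref{thm:multi}, $\|R^\ell\|_2\le r_\ell$. When $\omega>1$, put $a_*=\kappa r_*^2$, so that $e^{a_*}-1=n/(\omega-1)$ and $\omega\Phi_n(a_*)=1$.

(ii) Let $0\le r\le r_*$ and $\zeta=(r/r_*)^2$. Convexity of the exponential gives $e^{\zeta a_*}-1\le\zeta n/(\omega-1)$. Therefore
\[
\omega\Phi_n(\zeta a_*)\le\frac{\omega\zeta}{\zeta+\omega-1}\le\zeta^{1-1/\omega},
\]
where the last step is the weighted AM--GM inequality $(\zeta+\omega-1)/\omega\ge\zeta^{1/\omega}$. Thus $\Psi(r)/r_*\le(r/r_*)^{3-2/\omega}$, and iteration gives the claim. If $n\ge3$ and $\omega\ge2(n-1)/(n-2)$, then $a_*\le\log(n-1)$. In this case \eqref{eq:second} gives $\omega\Phi_n(\zeta a_*)\le\zeta$, so the exponent can be taken to be $3$.

(i) We first check that $r_\ell\to0$. For $\omega>1$ this follows from the proof of (ii), since $3-2/\omega>1$. For $\omega\le1$ we have $\Psi(r)<r$ for all $r>0$, so $r_\ell$ decreases to the only fixed point of the continuous map $\Psi$, which is $0$. Next, $\Psi(r)\le\mu r^3$ with $\mu=\omega\kappa C_n(\infty)$. Choose $\ell_0$ with $\sqrt\mu\,r_{\ell_0}\le\frac12$. Then $\sqrt\mu\,r_L\le2^{-3^{L-\ell_0}}$ for $L\ge\ell_0$. Take $q=2^{-3^{-\ell_0}}$, and choose $C\ge\mu^{-1/2}$ large enough to cover $L<\ell_0$.

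(iii) Take $\kappa_h^\ell=\kappa$, $w_h^\ell=\omega/H$ and $X=r_0E$. For the simplex, each layer multiplies the residual norm $r$ by $\omega\Phi_n(\kappa r^2)$, which is at least $1$ when $r\ge r_*$. For the outlying token, the factor is $\omega s_n(\kappa r^2)$. If $a\ge a_*+\log\frac\omega{\omega-1}$, then $e^a-1\ge n\omega/(\omega-1)^2$. By \eqref{eq:s}, $s=s_n(a)$ satisfies $s/(1-s)^2\ge\omega/(\omega-1)^2$, which means $s\ge1/\omega$. In both cases the residual norms are nondecreasing, by induction.
\end{proof}

With skip connections, the layer map becomes $X^\ell=X^{\ell-1}+\sum_hP_h^\ell X^{\ell-1}W_h^\ell+\one(b^\ell)^\top$. \citet{lapenna} give an upper bound for this model when the logits are small. Theorem~\ref{thm:single} gives an exact upper bound for all logits, and also a lower bound.

\begin{theorem}[Multi-head, multi-layer, with skip connections]\label{thm:skip}
Assume the weight bounds of Theorem~\ref{thm:threshold}. Let $r_0=\|\res(X)\|_2>0$ and $r_\ell=r_{\ell-1}\bigl(1+\omega\Phi_n(\kappa r_{\ell-1}^2)\bigr)$. With skip connections, $\|\res(X^L)\|_2\le r_L$, and equality is attained for wide heads. If $\omega<1$, then also
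\[
\boxed{\ \|\res(X^L)\|_2\ge\left(\frac1{r_0^2}+\frac{2\omega\kappa\,C_n(\infty)}{(1-\omega)^2}\,L\right)^{-1/2}\ }
\]
\end{theorem}

\begin{proof}
The right-hand side of \eqref{eq:rec} now has the additional term $R^{\ell-1}$. Put $r=\|R^{\ell-1}\|_2$ and $x=\omega\Phi_n(\kappa r^2)$. Theorem~\ref{thm:single} and the triangle inequality give
\[
(1-x)\,r\le\|R^\ell\|_2\le(1+x)\,r .
\]
The upper bound follows by monotonicity. It is attained by the simplex with $\kappa_h^\ell=\kappa$ and $w_h^\ell=\omega/H$.

If $\omega<1$, then $x\le\omega<1$, so all the residuals are nonzero. We have $(1-x)^{-2}\le1+2x/(1-\omega)^2$ and $x\le\omega\kappa C_n(\infty)r^2$. Hence
\[
\|R^\ell\|_2^{-2}\le\|R^{\ell-1}\|_2^{-2}+\frac{2\omega\kappa\,C_n(\infty)}{(1-\omega)^2}.
\]
Summing over $\ell=1,\dots,L$ proves the lower bound.
\end{proof}

\end{document}
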